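# Denoising as Projection onto the Floating Body: Constrained Optimization with Trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact denoiser of a diffusion model approximates projection onto the data support, so it can be used to optimize over a feasible set known only through data. A trained denoiser, however, is accurate only on average over noisy data, while optimization seeks atypical points. We determine how far one can optimize when all that is known about the denoiser is an excess training loss of at most $\varepsilon^2$. For log-concave data on a convex set, the answer is the floating body of depth about $\varepsilon^2$. We minimize any Lipschitz convex objective over this body to accuracy $\gamma$ with $\mathrm{poly}(n,\log(1/\gamma),\log(1/\varepsilon))$ denoiser calls. Up to a factor of the same order in the depth, no method that guarantees feasibility does better on any instance, even with unlimited calls. For arbitrary bounded data, we give a guided trajectory with a computable stopping rule that guarantees approximate feasibility. Under a Poincaré condition, it reaches a quantile of the objective of order about $\varepsilon^2$, which is again optimal. In both settings the cost is polylogarithmic in $1/\varepsilon$, whereas selecting among independent samples needs about $\varepsilon^{-2}$ of them.

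## 1 Introduction

In planning and design, the feasible set $\mathcal X\subseteq\mathbb R^n$ is often available only through a diffusion model trained on feasible examples. Zhang, Zhang, Zardini, Amin and Ozdaglar [1] proposed to solve $\min_{x\in\mathcal X}f(x)$ by taking a gradient step and then denoising. They showed that the exact denoiser is close to the projection onto $\mathcal X$. Their method, Denoising-Corrected Gradient guidance (DCG), therefore inherits the guarantees of projected gradient descent. They left a full treatment of learned denoisers open.

The obstacle is that training and optimization probe different points. Training controls the mean squared error on noisy data. The analyses in [1, 2] need accuracy at the optimizer's own queries, and a constant gradient step at an active constraint lands where slightly noised data almost never go. We show that DCG can then converge to an infeasible point, however small the excess loss. Generating many samples and keeping a good one avoids such queries, but reaching a region of probability $\delta$ then costs about $1/\delta$ samples.

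We therefore ask: *Onto which set can a trained denoiser project, given only its training loss, and can one optimize over that set efficiently?*

For convex data, the set is a floating body: what remains of $\mathcal X$ after every halfspace of probability below about $\varepsilon^2$ is removed. Optimization over it takes polynomial time.

**Contributions.** First, we turn a trained denoiser into a density estimator that is accurate in relative terms on every event of probability well above $\varepsilon^2$ (Lemma 1). It can replace the true density in a Metropolis walk, even when the proposals land far from the data.

Second, for convex feasible sets, we compete with every point of the floating body using a number of calls polylogarithmic in both the accuracy and the depth (Theorem 1). The matching lower bound holds for each distribution and each objective (Theorem 2). In the $d$-dimensional convex model of [1], the worst-case error is $\varepsilon^{2/d}$ up to logarithms when the dimensions are fixed (Corollary 1).

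Third, for arbitrary geometry, we give a guidance method that follows one trajectory and makes one denoiser call per step. It stops when the work done by the guidance reaches about $\log(1/\varepsilon^2)$. Its output is approximately feasible for every bounded distribution. When the landscape has no bottleneck, it attains the optimal quantile up to a polynomial factor (Theorems 3 and 4).

**Table 1.** Requirements and guarantees. The depth $\delta$ equals $\varepsilon^2$ up to a factor of the form in the last column.

| Method | Geometry | Denoiser requirement | Guarantee | Denoiser calls |
|---|---|---|---|---|
| DCG [1] | Linear, convex, manifold | Exact, or accurate at each query | Optimality or stationarity | $O(\log(1/\gamma))$ or $\mathrm{poly}(1/\gamma)$ |
| [2] | Manifold | Values and Jacobians uniformly accurate | Stationarity | $\mathrm{poly}(1/\gamma)$ |
| Theorems 1, 2 | Convex | Training loss | Optimum over the $\delta$-floating body; tight | $\mathrm{poly}(n,\log\frac1\gamma,\log\frac1\varepsilon)$ |
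| Theorems 3, 4 | Arbitrary | Training loss | Feasibility; $\delta$-quantile if no bottleneck; tight | $\mathrm{poly}(n,\frac1\gamma,\log\frac1\varepsilon)$ |

**Limitations.** The polynomials have high degree, and we report no experiments. The algorithms use real arithmetic and need an upper bound on $\varepsilon$. The convex algorithm is not a single trajectory. The lower bounds treat the denoiser as a black box, so they do not exclude extrapolation that relies on a particular architecture.

## 2 Preliminaries

**Exact and trained denoisers.** Let $\mu$ be a probability measure whose support $\mathcal X$ lies in the ball of known radius $R$ about the origin. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_n)$. Let $P_\sigma$ be the law of $Y=X+\sigma g$, where $X\sim\mu$ and $g$ is an independent standard Gaussian vector. The Stein denoiser is $\widehat\pi_\sigma(y)=\mathbb E[X\mid Y=y]$. Algorithms can only evaluate trained denoisers $\widetilde\pi_\sigma$.

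**Assumption 1 (Training loss).** The maps $\widetilde\pi_\sigma$ are measurable and, for some $\varepsilon\in(0,1/2]$ and all $\sigma>0$,
$$\mathbb E_{Y\sim P_\sigma}\|\widetilde\pi_\sigma(Y)-\widehat\pi_\sigma(Y)\|^2\le\varepsilon^2\sigma^2 .$$

Thus $\varepsilon^2$ bounds the excess of the usual noise-prediction loss. Our algorithms need this only at the finitely many noise levels they use.

Throughout, $f:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz, $\gamma\in(0,R]$ is a tolerance, and $\beta\in(0,1/2]$ is a failure probability. The letters $C,C_0$ denote absolute constants. A law is *$A$-warm* for $\nu$ if it is at most $A\nu$.

**Reverse steps.** The exact reverse kernel $k_{\sigma,a}(\cdot\mid y)$, from noise level $\sigma$ to $\sigma\sqrt{1-a}$, is the law of
$$(1-a)y+aX+\sigma\sqrt{a(1-a)}\,\xi .\tag{1}$$
Here $X$ is drawn from its posterior given $Y=y$, and $\xi$ is an independent standard Gaussian vector. The trained kernel $\widetilde k_{\sigma,a}$ is the Gaussian kernel obtained by replacing $X$ with $\widetilde\pi_\sigma(y)$.

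**Floating bodies.** The floating body of depth $\delta$ [12, 13] is
$$K_\delta=\{x:\ \mu(H)\ge\delta\text{ for every closed halfspace }H\ni x\}.$$
For a unit vector $c$, let $q_\delta(c)=\max\{t:\mu(\langle c,X\rangle\ge t)\ge\delta\}$. Then $K_\delta=\bigcap_c\{x:\langle c,x\rangle\le q_\delta(c)\}$, so $K_\delta$ is compact and convex.

**Reliable algorithms.** An algorithm is *$(\varepsilon,\gamma)$-reliable* on a class of distributions if its output satisfies $\operatorname{dist}(\widehat x,\mathcal X)\le\gamma$ with probability at least $3/4$. This must hold for every $\mu$ in the class and all denoisers satisfying Assumption 1. In the lower bounds, the algorithm may use unlimited computation, unlimited denoiser calls, and up to $1/(2\varepsilon^2)$ independent samples from $\mu$.

**Failure of direct guidance.** With a geometric noise schedule, DCG is the iteration
$$x\leftarrow(1-a)x+a\,\widetilde\pi_\sigma(x-\eta\nabla f(x)),\qquad\sigma\leftarrow(1-a)\sigma .$$

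**Proposition 1.** *Let $\mu$ be uniform on $[-1,0]$, let $f(x)=(x-1)^2/2$, and let $a,\eta\in(0,1)$. For every $\varepsilon$, there are denoisers satisfying Assumption 1 for which DCG converges to the infeasible point $1$ from every initialization.*

## 3 Density Evaluation with a Trained Denoiser

A trained denoiser may return anything away from the data. Its reverse chain nevertheless defines a probability law, and that law has little mass to spare for regions where the data are absent. We exploit this by using the likelihood of the chain in place of individual denoiser values. Proofs for this section and for Proposition 1 are in Appendix B.

Fix $\sigma\in(0,R]$ and $\zeta\in(0,1/4]$, and let $p$ be the density of $P_\sigma$. For a sufficiently large $C_0$, set
$$Q=C_0\Big(n+\log\frac{R}{\sigma\varepsilon\zeta}\Big),\qquad a=\frac{\zeta^2}{Q^7},\qquad\sigma_j=\sigma(1-a)^{-j/2}.$$
Let $M$ be the least integer with $\sigma_M\ge R/a$.

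> **Algorithm 1: Density estimate at $x$**
>
> 1. Set $y_0=x$. For $j=1,\dots,M$, set $y_j=y_{j-1}+\sqrt a\,\sigma_j\xi_j$ with fresh standard Gaussian $\xi_j$.
> 2. Return
> $$\widetilde p(x)=\varphi_{\sigma_M}(y_M)\prod_{j=1}^M\frac{\widetilde k_{\sigma_j,a}(y_{j-1}\mid y_j)}{\varphi_{\sqrt a\sigma_j}(y_j-y_{j-1})}.$$

The *trained sampler* draws $y_M\sim\varphi_{\sigma_M}$ and applies the trained kernels down to $y_0$.

**Lemma 1 (Relative accuracy on rare events).** *Under Assumption 1, Algorithm 1 makes at most $Q^8/\zeta^2$ denoiser calls and satisfies*
$$\int_{\mathbb R^n}\mathbb E\big(|\widetilde p(x)-p(x)|-\zeta p(x)\big)_+\,dx\ \le\ \omega:=\frac{Q^{16}\varepsilon^2}{\zeta^4}.\tag{2}$$
*The output of the trained sampler is within $\zeta+\omega$ of $P_\sigma$ in total variation.*

Two features of (2) matter. The discretization error $\zeta$ is relative, so it need not be as small as the event being studied. The integral is also taken against Lebesgue measure, so it controls false density far from the data. This gives the next lemma.

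**Lemma 2 (Metropolis steps).** *Consider a possibly lazy Metropolis step for $P_\sigma(\cdot\mid H)$ with a fixed symmetric proposal density. Suppose the current point has density at most $Ap$. Replace both values of $p$ in the acceptance ratio by fresh outputs of Algorithm 1. The two steps can be coupled to differ with probability at most $3\zeta+8A\omega$.*

**Comparison with related estimators.** The estimator in Algorithm 1 is due to Sohl-Dickstein et al. [11], and Metropolis steps with estimated densities are classical [20]. The point here is the guarantee (2), which follows from the training loss alone and allows proposals of any length.

## 4 Optimality Analysis: Convex Constraint Setting

We first consider convex feasible sets, which may lie in a proper affine subspace. Proofs are in Appendix C.

**Assumption 2 (Convex data model).** There are a log-concave probability measure $\mu^\circ$ and a known $\Lambda\ge1$ such that $d\mu=\vartheta\,d\mu^\circ$ and $\sup\vartheta\le\Lambda\inf\vartheta$.

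Taking $\mu^\circ$ uniform gives the convex model of [1], with $\Lambda=\vartheta_+/\vartheta_-$.

### 4.1 Optimization over the floating body

The basic task is to find a nearly feasible point beyond the $\delta$-quantile in a given direction. We halve the remaining mass repeatedly and adapt the proposal to the shape of each cap. This adaptation removes any polynomial dependence on $R/\gamma$. The parameters $\sigma,\zeta,S,L,m,r$ are fixed in the proof.

> **Algorithm 2: Cap sampler in direction $c$**
>
> Set $J=\lceil\log_2(1/\delta)\rceil+2$ and $H_0=\mathbb R^n$.
>
> 1. For $j=0,\dots,J-1$, call Draw($j$) independently $S$ times. Let $\Sigma_j$ be the empirical covariance of the results and $t_j$ the empirical median of $\langle c,\cdot\rangle$. Set $H_{j+1}=H_j\cap\{\langle c,\cdot\rangle\ge t_j\}$.
> 2. Return Draw($J$).
>
> **Draw($j$).** Take $y$ from the trained sampler and set $i=0$. Repeat the following while $i<j$, for at most $L$ rounds, and then return $y$.
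>
> - If $y\in H_{i+1}$, increase $i$ by one.
> - Otherwise, move $y$ by $m$ lazy Metropolis steps for $P_\sigma(\cdot\mid H_i)$. Increments are uniform in $r\Sigma_i^{1/2}B(0,1)$, and density values come from Algorithm 1.

Call a quantity *polynomial* in this section if it is bounded by a fixed polynomial in $n$, $\Lambda$, $1/\beta$, $\log(R/\gamma)$ and $\log(1/\varepsilon)$.

**Lemma 3 (Cap sampling).** *Under Assumptions 1 and 2, there is a polynomial quantity $\mathcal P_0$ with the following property. If $\mathcal P_0\varepsilon^2\le\delta\le1/2$, then for every unit vector $c$, Algorithm 2 makes at most $\mathcal P_0$ denoiser calls. With probability at least $1-\beta$, its output $v$ satisfies*
$$\langle c,v\rangle\ge q_\delta(c),\qquad\operatorname{dist}(v,\mathcal X)\le\gamma .$$

Cap points can be combined to certify that a given point is nearly feasible, or else to separate it from $K_\delta$. This leads to the main result.

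**Theorem 1 (Optimization over the floating body).** *Let Assumptions 1 and 2 hold, and let $f$ be convex. There are a polynomial quantity $\mathcal P$ and an algorithm using at most $\mathcal P$ denoiser calls, evaluations of $f$ and its subgradients, and arithmetic operations, with the following guarantee. If $\delta:=\mathcal P\varepsilon^2\le1/2$, then with probability at least $1-\beta$,*
$$\operatorname{dist}(\widehat x,\mathcal X)\le\gamma,\qquad f(\widehat x)\le\inf_{x\in K_\delta}f(x)+G\gamma .$$

For $f(x)=\|x-z\|$, this is a projection guarantee at every $z\in\mathbb R^n$, including points where the trained denoiser is arbitrarily wrong.

### 4.2 A matching lower bound for every instance

**Theorem 2 (The floating body is the limit).** *Let $\delta=\varepsilon^2/(6\Lambda^2)$, and let an algorithm be $(\varepsilon,\gamma)$-reliable on the class in Assumption 2. Take any $\mu$ in this class and any convex $f$. When the algorithm is given the exact denoisers of $\mu$, with probability at least $1/2$,*
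$$f(\widehat x)\ge\min_{x\in K_\delta}f(x)-G\gamma .$$

The reason is that the same denoisers satisfy Assumption 1 for the distribution obtained by deleting a cap of mass about $\varepsilon^2$. A reliable algorithm cannot enter that cap.

**Corollary 1 (Sharp rate).** *If $\mu^\circ$ is uniform on a $d$-dimensional convex body, then on the event of Theorem 1,*
$$f(\widehat x)-\min_{\mathcal X}f\le G\gamma+2GR\,(e\Lambda\delta)^{1/d}.$$
*For fixed $n,\Lambda,\beta$ and $\gamma=R\varepsilon^3$, this is $\widetilde O(\varepsilon^{2/d})$, attained with $\mathrm{polylog}(1/\varepsilon)$ calls. On the cube, every $(\varepsilon,\gamma)$-reliable algorithm can be forced to incur error $\Omega(\varepsilon^{2/d})$ with probability at least $1/2$.*

**Comparison with prior convex theory.** The convex guarantees of [1] require a pointwise bound on the projection error. Proposition 1 shows that the training loss cannot replace it in their algorithm. Theorem 1 keeps a polylogarithmic dependence on accuracy under the training loss alone, without smoothness or strong convexity of $f$.

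The closest result with learned scores is the posterior sampler of [6]. It assumes a smooth, strongly log-concave prior and $L^4$ score error. Its error is averaged over measurements and its cost is polynomial in the inverse error. Applying that guarantee directly to an event of probability $\delta$ would cost $\mathrm{poly}(1/\delta)$.

## 5 Optimality Analysis: General Data Geometry

We now allow any bounded $\mu$, including distributions on curved manifolds, and return to a single guided trajectory. Averaging no longer preserves feasibility, so the benchmark is the quantile
$$f_\delta=\min\{t:\mu(f\le t)\ge\delta\}.$$
Proofs are in Appendix D.

The method gradually raises a penalty on large objective values. Its *work* is the total increase of the penalty, with each increase evaluated at the current iterate.

> **Algorithm 3: Guidance with a work budget**
>
> Input: $\sigma$, $a$, a budget $B\ge0$, and potentials $0=V_0\le V_1\le\dots\le V_N$.
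>
> Start from a noised data point $w_0\sim P_\sigma$, with $W_0=0$. For $k=1,\dots,N$:
>
> 1. Set $W_k=W_{k-1}+V_k(w_{k-1})-V_{k-1}(w_{k-1})$. Stop if $W_k>B$.
> 2. Denoise: draw $y_k\sim\widetilde k_{\sigma,a}(\cdot\mid w_{k-1})$.
> 3. Guide: draw $w_k$ with density proportional to $e^{-V_k(w)}\varphi_{\sqrt a\sigma}(w-y_k)$.
>
> Return $\widehat x=\widetilde\pi_\sigma(w_\tau)$, where $w_\tau$ is the last iterate produced.

Step 3 is a noisy gradient step, since its mean is $y_k-a\sigma^2\mathbb E\nabla V_k(w_k)$. As in DCG, the denoiser is applied to the guided point. For the potentials we use, step 3 takes $O(1)$ evaluations of $f$ in expectation.

The *ideal chain* is Algorithm 3 with $k_{\sigma,a}$ in place of $\widetilde k_{\sigma,a}$. The next lemma shows that the work, which is computed from objective values alone, bounds the shift away from the training distribution.

**Lemma 4 (Work controls distribution shift).** *Let Assumption 1 hold, with $a\le1/2$ and $8aR^2\le\sigma^2$. For the ideal chain, every $k$, and every measurable set $E$,*
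$$\mathbb P(\tau\ge k,\ w_k\in E)\le e^B\int_Ee^{-V_k}\,dP_\sigma .\tag{3}$$
*The stopped ideal and actual trajectories satisfy*
$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le64Na^2(R/\sigma)^4+Na\,e^B\varepsilon^2 .\tag{4}$$

Feasibility needs nothing more. Optimality also needs the trajectory to move freely within the low-cost region.

**Assumption 3 (No bottleneck).** For all $\lambda\ge0$ and $\ell\in\mathbb R$, the law proportional to $e^{-\lambda(f-\ell)_+}\mu$ satisfies $\operatorname{Var}\phi\le\Gamma R^2\,\mathbb E\|\nabla\phi\|^2$ for all bounded smooth $\phi$.

Suppose, for example, that $\mu$ is the image of a log-concave law of diameter $D_0$ under an $L_0$-Lipschitz map $\Phi$, and that $f\circ\Phi$ is convex. Then Assumption 3 holds with $\Gamma R^2=O(L_0^2D_0^2)$ [26]. This covers trajectory manifolds generated by uniform controls in a box, when the dynamics and the cost are convex and nondecreasing in the state.

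**Theorem 3 (Feasibility and quantile optimality).** *Let Assumption 1 hold and let $\Gamma\ge1$. There is*
$$N=\mathrm{poly}\big(n,\Gamma,R/\gamma,1/\beta,\log(1/\varepsilon)\big)$$
*such that, if $\delta:=200N\varepsilon^2/\beta^2\le1/2$, Algorithm 3 with $B=\log(1/\delta)+2$ and explicit $\sigma,a,V_k$ has the following properties with probability at least $1-\beta$.*

*(a) For every $\mu$, $\operatorname{dist}(\widehat x,\mathcal X)\le\gamma$.*

*(b) If Assumption 3 holds, then also $f(\widehat x)\le f_\delta+G\gamma$.*

**Theorem 4 (The quantile is the limit).** *Let $\delta\in(0,1/2]$ satisfy $8\delta(n+\log(1/\delta))\le\varepsilon^2$. Let an algorithm be $(\varepsilon,\gamma)$-reliable on all distributions in the ball of radius $R$. For every such $\mu$ and every $f$, when given the exact denoisers, it has $f(\widehat x)\ge f_\delta-G\gamma$ with probability at least $1/2$.*

**Comparison with prior nonconvex theory.** The manifold results of [1, 2] give local stationarity under pointwise accuracy of the denoiser. Theorem 3(a) needs neither a manifold nor pointwise accuracy, and part (b) compares with a global benchmark. Its number of steps is much larger than theirs.

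## 6 Conclusion

An excess denoising loss of $\varepsilon^2$ supports optimization down to probability about $\varepsilon^2$ and no further. For convex data, the reachable set is a floating body, and one can optimize over it in polynomial time. For general data, a work budget tells a guided trajectory when to stop. Guarantees beyond these limits require information about the model or the constraints that the training loss does not contain.

## Appendix A. Related Works

**Denoisers as projections.** The projection viewpoint is developed in [1–4], and annealed plug-and-play iterations are analyzed in [5]. These works use exact denoisers, pointwise error bounds, or structural conditions on the denoiser. Moitra, Risteski and Rohatgi [7] sample linear reward tilts with exact scores and leave the effect of score error open.

**Sampling under mean squared error.** We borrow from [8] the device of excluding a small set on which the score is inaccurate, and from [9] the comparison of path laws in relative entropy. Unconditional sampling with polylogarithmic dependence on accuracy is achieved in [10]. Such a sampler still visits an event of probability $\delta$ only about once in $1/\delta$ runs.

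**Random walks and oracle reductions.** Algorithm 2 combines subset simulation [18] with the repeated rounding used in convex optimization by random walks [14, 19]. The passage from an approximate linear oracle to separation follows [16, 17].

**Work identities.** Identity (7) below is that of Jarzynski [21] and Neal [22]. We use it as a stopping rule that limits exposure to denoiser error. The ideal chain is a two-block Gibbs sampler related to the proximal sampler [23] and its diffusion variants [24], and the spectral-gap argument is in the spirit of [23].

## Appendix B. Analysis of Trained Denoisers

### B.1 Proof of Proposition 1

Set $\widetilde\pi_\sigma(y)=y$ when $\sigma\le\bar\sigma$ and $y\ge\eta/4$, and $\widetilde\pi_\sigma=\widehat\pi_\sigma$ otherwise. We have $Y-\widehat\pi_\sigma(Y)=\sigma\mathbb E[g\mid Y]$ and $X\le0$. The squared error is therefore at most $\sigma^2\mathbb E[g^2\mathbf 1\{g\ge\eta/(4\bar\sigma)\}]$, which is at most $\varepsilon^2\sigma^2$ for small $\bar\sigma$.

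The query point is $z=(1-\eta)x+\eta$. By [1, Lemma 2], $\widehat\pi_\sigma$ is uniformly within $C\sigma$ of the projection onto $[-1,0]$. Hence $\widetilde\pi_\sigma(z)\ge\min(z,0)-C\sigma$, and the next iterate is at least $(1-a\eta)\min(x,0)-C\sigma$.

Since $\sigma\to0$, the iterates have nonnegative lower limit. Thus $z\ge\eta/4$ and $\sigma\le\bar\sigma$ from some step on. The update is then $x\leftarrow x-a\eta(x-1)$, which converges to $1$. ∎

### B.2 Proof of Lemma 1

For a reverse step from $y$ to $y'$ at noise level $s$, use the coordinate
$$z=\frac{y'-(1-a)y-a\widehat\pi_s(y)}{s\sqrt{a(1-a)}}.$$
By (1), the exact and trained kernels are the laws of $U+\xi$ and $b+\xi$, where
$$U=\alpha\,\frac{X-\widehat\pi_s(y)}{s},\qquad b=\alpha\,\frac{\widetilde\pi_s(y)-\widehat\pi_s(y)}{s},\qquad\alpha=\sqrt{\frac a{1-a}}.\tag{5}$$
Note that $\mathbb EU=0$. We will often use $\mathbb Ee^{\|g\|^2/4}=2^{n/2}$.

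Let $\mathsf P$ be the density of the forward path with $y_0\sim P_\sigma$. Let $\widetilde{\mathsf P}$ be the path density of the trained sampler. Along a path, $\widetilde p(y_0)/p(y_0)=\widetilde{\mathsf P}/\mathsf P$. The left side of (2) therefore equals $\int(|\widetilde{\mathsf P}-\mathsf P|-\zeta\mathsf P)_+$. We generate both paths from $y_M$ down to $y_0$ in $M+1$ steps, the first being the draw of $y_M$. For large $C_0$, we have $M+1\le Q/a$.

**One step.** Call a state $y$ at level $s$ *regular* if, with $h=(X-y)/s$,
$$\|\widetilde\pi_s(y)-\widehat\pi_s(y)\|^2\le as^2,\qquad\mathbb E[e^{\|h\|^2/4}\mid y]\le e^Q .$$
By Markov's inequality, a state is irregular with $\mathsf P$-probability at most $\varepsilon^2/a+e^{-Q/3}$.

Fix a regular state. From $t\le1+t^2/4$ and Jensen's inequality, $\mathbb Ee^{\|h\|/\sqrt Q}\le e^2$. So $\Xi:=\|U\|/(\alpha\sqrt Q)=\|h-\mathbb Eh\|/\sqrt Q$ satisfies $\mathbb Ee^{\Xi}\le e^4$.

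Relative to the standard Gaussian, the exact kernel has density $\mathbb Ee^w$, where $w=\langle U,z\rangle-\|U\|^2/2$. Suppose $\|z\|\le2\sqrt Q$. Since $\alpha\le1/(4Q)$,
$$w\le\Xi/2,\qquad|w|\le2\alpha Q\,\Xi+\alpha^2Q\,\Xi^2/2 .$$
Because $\mathbb EU=0$, it follows that
$$|\mathbb Ee^w-1|\le\tfrac12\mathbb E\|U\|^2+\tfrac12\mathbb E[w^2e^{\Xi/2}]\le CaQ^2 .$$
The trained kernel has relative density $e^{\langle b,z\rangle-\|b\|^2/2}$ with $\|b\|\le2a$. Hence the ratio $\varrho$ of the trained kernel to the exact one satisfies
$$|\varrho-1|\le u:=CaQ^2\qquad\text{when }\|z\|\le2\sqrt Q .$$
Under either kernel,
$$\mathbb P(\|z\|>2\sqrt Q)\le e^{4-2Q}+2^{n/2}e^{-9Q/16}\le e^{-Q/3}.$$
Both conclusions also hold for the first step, where $z=y_M/\sigma_M$, $b=0$, and $U=X/\sigma_M$ has norm at most $a$. We count that step as starting from a regular state.

**The exact path.** Call a step *regular* if it starts from a regular state and has $\|z\|\le2\sqrt Q$. Put $\Delta_i=(\varrho_i-1)\mathbf 1\{\text{step }i\text{ is regular}\}$. Then $|\Delta_i|\le u$. Its conditional mean under $\mathsf P$ is the difference between the probabilities of a regular step under the two kernels, so it has absolute value at most $e^{-Q/3}$.

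By the maximal Azuma inequality, with probability at least $1-2e^{-Q}$, all partial sums of the $\Delta_i$ have absolute value at most
$$2u\sqrt{2(M+1)Q}+(M+1)e^{-Q/3}\le C\zeta/\sqrt Q\le\zeta/4 .$$
While all steps are regular, $\log\prod_i\varrho_i$ differs from $\sum_i\Delta_i$ by at most $(M+1)u^2\le\zeta/4$.

Say that a path *fails* at the first step that is irregular or after which $|\log\prod_i\varrho_i|>\zeta/2$. We have shown that
$$\mathsf P(\text{fail})\le\omega_0:=(M+1)\big(\varepsilon^2/a+2e^{-Q/3}\big)+2e^{-Q}.$$

**The trained path.** There are three ways to fail at a given step.

- The starting state is irregular. This event is determined by the earlier steps, on which the likelihood ratio is at most $2$.
- The step is regular and crosses the threshold. The likelihood ratio through this step is at most $e^{\zeta/2}(1+u)\le2$.
- The state is regular but $\|z\|>2\sqrt Q$. This has conditional probability at most $e^{-Q/3}$.

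These events are disjoint, so $\widetilde{\mathsf P}(\text{fail})\le2\omega_0+(M+1)e^{-Q/3}\le3\omega_0$.

On paths that do not fail, $|\widetilde{\mathsf P}-\mathsf P|\le\zeta\mathsf P$. Since $e^{-Q/3}\le\varepsilon^2$, the integral is at most $4\omega_0\le20Q\varepsilon^2/a^2\le\omega$. In particular, $\|\widetilde{\mathsf P}-\mathsf P\|_1\le\zeta+\omega$, which gives the claim about the sampler. ∎

### B.3 Proof of Lemma 2

Write $E(x)=(|\widetilde p(x)-p(x)|-\zeta p(x))_+$. For a current point $x$ and a proposal $y\in H$, we claim that
$$\Big|\min\Big(1,\frac{\widetilde p(y)}{\widetilde p(x)}\Big)-\min\Big(1,\frac{p(y)}{p(x)}\Big)\Big|\le3\zeta+4\,\frac{E(x)+E(y)}{p(x)} .$$
This is trivial if $E(x)\ge p(x)/4$. Otherwise $|p(x)/\widetilde p(x)-1|\le2\zeta+2E(x)/p(x)$. Also $\widetilde p(y)$ is within $E(y)$ of $t\,p(y)$ for some $|t-1|\le\zeta$. The claim follows from the inequality $|\min(1,tv)-\min(1,v)|\le|t-1|$ for $t,v\ge0$.

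Now integrate against the law of $(x,y)$, whose density is at most $Ap(x)q(x,y)$ for the proposal density $q$. By symmetry, $q$ integrates to one in each variable. By (2), each of $E(x)/p(x)$ and $E(y)/p(x)$ has mean at most $A\omega$. Both steps reject proposals outside $H$. ∎

## Appendix C. Analysis for the Convex Setting

Facts F1–F5 and Lemmas 6 and 7 are stated in Appendix E.

### C.1 Proof of Lemma 3

Choose $\sigma=\gamma/\big(2\sqrt{n+\log(64/(\beta\delta))}\big)$, and write $\nu_j=P_\sigma(\cdot\mid H_j)$. Gaussian convolution and restriction to a halfspace preserve log-concavity. Thus each $\nu_j$ has a density within a factor $\Lambda$ of a log-concave probability density.

**Estimates from exact samples.** Call stage $j$ *good* if
$$\big|\nu_j(H_{j+1})-\tfrac12\big|\le\frac1{4J},\qquad\tfrac12\operatorname{Cov}(\nu_j)\preceq\Sigma_j\preceq2\operatorname{Cov}(\nu_j).\tag{6}$$
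With $S=\mathrm{poly}(n,\Lambda,J,1/\beta)$ exact independent samples from $\nu_j$, this holds with probability at least $1-\beta/(4J)$. The first condition follows from Hoeffding's inequality. The second follows from Chebyshev's inequality for the entries of the covariance in isotropic coordinates, where linear forms of unit variance have fourth moments at most $C\Lambda^3$ by F2.

If stages $0,\dots,j-1$ are good, then $P_\sigma(H_j)\in[2^{-j-1},2^{-j+1}]$. In particular, $P_\sigma(H_j)\ge\delta/16$, and $P_\sigma(H_J)\le\delta/2$ when $j=J$.

**Parameters.** Set $\zeta_0=\beta/(20SJ)$ and $L=\lceil3J/\zeta_0\rceil$. Take $r,m$ from Lemma 6 with accuracy $\zeta_0/L$, and set $\zeta=\zeta_0/(3mL)$. We require
$$\delta\ge128\,\omega/\zeta=128\,Q^{16}\varepsilon^2/\zeta^5 .$$
For $\delta\ge\varepsilon^2$, all of $J,S,L,m,1/\zeta,Q$ are polynomial. So this requirement follows from $\delta\ge\mathcal P_0\varepsilon^2$, and the total cost is polynomial.

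**Accuracy of Draw.** Condition on the results of stages $0,\dots,j-1$, and assume that they are good. Compare Draw($j$) with an ideal version that starts from $P_\sigma$ and replaces each walk by a fresh sample from $\nu_i$.

In the ideal version, given the past test outcomes, each round begins with $y\sim\nu_i$. Its test succeeds with probability in $[1/3,2/3]$. Without the round limit, the output has law $\nu_j$ and the expected number of rounds is at most $3J$. The limit therefore matters with probability at most $\zeta_0$.

After a failed test, the ideal point has law $\nu_i(\cdot\mid H_{i+1}^c)$, which is $3$-warm. From this law, the walk with the exact density ends within $\zeta_0/L$ of $\nu_i$, by (6) and Lemma 6 in the coordinates $\Sigma_i^{-1/2}y$. That walk remains $3$-warm, so its density is always at most $48p/\delta$. By Lemma 2, using Algorithm 1 changes it with probability at most
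$$m(3\zeta+384\,\omega/\delta)\le2\zeta_0/L .$$

Replace the ideal rounds by actual rounds one at a time, starting from the last. Each replacement acts on an ideal input and costs at most $3\zeta_0/L$ in total variation. The initial draw costs at most $\zeta+\omega\le\zeta_0$. Hence Draw($j$) is within $5\zeta_0$ of $\nu_j$.

**Conclusion.** Calls within a stage are conditionally independent, and there are at most $2SJ$ calls in total. Up to the first stage that is not good, we can couple all of them with exact samples, except with probability $10SJ\zeta_0=\beta/2$. With exact samples, all stages are good except with probability $\beta/4$.

An exact final sample $v\sim\nu_J$ satisfies
$$\mathbb P(\operatorname{dist}(v,\mathcal X)>\gamma)\le\frac{16}\delta\,2^{n/2}e^{-\gamma^2/(4\sigma^2)}\le\beta/4 .$$
Finally, $P_\sigma(\langle c,\cdot\rangle\ge q_\delta(c))\ge\delta/2\ge P_\sigma(H_J)$. The tail function of $\langle c,\cdot\rangle$ under $P_\sigma$ is strictly decreasing. So every $v\in H_J$ has $\langle c,v\rangle\ge q_\delta(c)$. ∎

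### C.2 Proof of Theorem 1

Let $\gamma'=\gamma/5$. We make $I=O(n^4\log^2(R/\gamma'))$ calls to Algorithm 2, each with tolerance $\gamma'$, failure probability $\beta/I$, and fresh randomness. Assume that all of them succeed. Every returned point then has norm at most $2R$.

**Separation.** Given $z$ with $\|z\|\le2R$, run the ellipsoid method (F5) over directions, starting from the unit ball. If the current center $c$ has $\|c\|>1$, keep $\{c':\langle c,c'-c\rangle\le0\}$, which contains the unit ball. Otherwise obtain a cap point $v$ in direction $c/\|c\|$, using any direction if $c=0$. There are three cases.

- If $v=z$, accept $z$.
- If $\langle c,z-v\rangle>\gamma'$, reject $z$ and return $c$. Every $x$ within $\gamma'$ of $K_\delta$ then satisfies $\langle c,x\rangle\le\langle c,v\rangle+\gamma'<\langle c,z\rangle$.
- Otherwise keep $\{c':\langle c'-c,z-v\rangle\ge0\}$.

Accept $z$ once the ellipsoid has smaller volume than a ball of radius $\gamma'/(4R)$.

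An accepted $z$ is within $4\gamma'$ of the convex hull of the cap points. Otherwise some unit vector $c^\star$ has $\langle c^\star,z-v\rangle>4\gamma'$ for all of them. Every $c'$ within $\gamma'/(4R)$ of $c^\star/2$ then lies in the unit ball and has $\langle c',z-v\rangle>\gamma'$. No such $c'$ is ever discarded, which contradicts the volume bound. Since $\mathcal X$ is convex, an accepted $z$ satisfies $\operatorname{dist}(z,\mathcal X)\le5\gamma'=\gamma$.

**Optimization.** Run a second ellipsoid method, starting from $B(0,2R)$. If the center $z$ is outside this ball, cut so as to keep the ball. Otherwise run the separation routine.

If it returns $c$, keep $\{x:\langle c,x-z\rangle\le0\}$. If it accepts, record $z$ and keep $\{x:\langle s,x-z\rangle\le0\}$ for a subgradient $s$ of $f$ at $z$. If $s=0$, return $z$, which is a global minimizer. Stop once the volume is below that of a ball of radius $\gamma'$. Return the best recorded point, or any cap point if none was recorded.

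Suppose $K_\delta\ne\emptyset$, and let $x^\star$ minimize $f$ on it. Some $x\in B(x^\star,\gamma')$ was discarded, and only a subgradient cut can discard it. The corresponding recorded point has $f(z)\le f(x)\le f(x^\star)+G\gamma'$. ∎

### C.3 Proof of Theorem 2

Let $E$ be convex with $\mu^\circ(E)>0$. By F1, every closed halfspace containing the mean of $\mu^\circ(\cdot\mid E)$ has $\mu$-mass at least
$$(\inf\vartheta)\,\mu^\circ(E)/e\ \ge\ \max\{\mu(E),\mu^\circ(E)\}/(e\Lambda).\tag{$*$}$$
Taking $E=\mathbb R^n$ shows that $K_\delta\neq\emptyset$. Let $f^\star=\min_{K_\delta}f$. We may assume that the open convex set $\{f<f^\star\}$ is nonempty. By separation, it lies in an open halfspace $H$ disjoint from $K_\delta$.

If $\mu(H)>0$, the mean of $\mu^\circ(\cdot\mid H)$ lies in $H$, hence outside $K_\delta$. So $(*)$ gives $\mu(H)<e\Lambda\delta\le\varepsilon^2/(2\Lambda)$.

The law $\mu'=\mu(\cdot\mid H^c)$ satisfies Assumption 2. By Lemma 7, the exact denoisers of $\mu$ satisfy Assumption 1 for $\mu'$. Given these denoisers and samples from $\mu'$, a reliable algorithm outputs a point within $\gamma$ of $H^c$ with probability at least $3/4$. Such a point has objective value at least $f^\star-G\gamma$.

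Replacing the samples by samples from $\mu$ changes this probability by at most $\mu(H)/(2\varepsilon^2)\le1/4$. ∎

### C.4 Proof of Corollary 1

Let $t=(e\Lambda\delta)^{1/d}$. If $t\ge1$, the bound follows from approximate feasibility. Otherwise, let $x^\star$ minimize $f$ on $\mathcal X$. The set $(1-t)x^\star+t\mathcal X$ has $\mu^\circ$-mass $t^d$. By $(*)$, its centroid lies in $K_\delta$, and this centroid is within $2Rt$ of $x^\star$.

For the lower bound, take $\mu$ uniform on $[0,1]^d$ and $f(x)=\sum_ix_i$. The halfspace $\{f\le s\}$ has mass at most $s^d/d!$ for $s\ge0$. Hence $\min_{K_\delta}f\ge(d!\,\delta)^{1/d}$, and Theorem 2 applies. ∎

## Appendix D. Analysis for General Data Geometry

Write $Z_k=\int e^{-V_k}dP_\sigma$ and $\nu_k=e^{-V_k}P_\sigma/Z_k$. We continue the ideal chain past its stopping time. Since the work is nondecreasing, $\{\tau\ge k\}=\{W_k\le B\}$.

### D.1 Proof of Lemma 4

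Let $y\sim P_{\sigma\sqrt{1-a}}$ and $w=y+\sqrt a\,\sigma\xi$, and reweight their joint law by $e^{-V_k(w)}$. The law of $y$ given $w$ is still $k_{\sigma,a}$, and the law of $w$ given $y$ is the one in step 3. So the ideal transition $T_k$ is a Gibbs sampler, reversible for $\nu_k$.

For measurable $\phi\ge0$, we claim that
$$\mathbb E[e^{-W_k}\phi(w_k)]=\int\phi\,e^{-V_k}\,dP_\sigma .\tag{7}$$
This is clear for $k=0$. Apply the identity at time $k-1$ to the function $e^{-(V_k-V_{k-1})}T_k\phi$. The left side of (7) then equals $\int(T_k\phi)e^{-V_k}dP_\sigma$, and invariance gives (7). Inequality (3) follows from $\mathbf 1\{W_k\le B\}\le e^{B-W_k}$.

For (4), use the representation (5), where $\|U\|^2\le8aR^2/\sigma^2\le1$. Let $U'$ be an independent copy of $U$. Since $e^t\le1+t+t^2$ for $|t|\le1$ and $\mathbb EU=0$,
$$\chi^2(U+\xi\,\|\,\xi)=\mathbb Ee^{\langle U,U'\rangle}-1\le64a^2(R/\sigma)^4 .$$
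Again because $U$ is centered,
$$\mathrm{KL}(U+\xi\,\|\,b+\xi)=\mathrm{KL}(U+\xi\,\|\,\xi)+\tfrac12\|b\|^2\le64a^2(R/\sigma)^4+\frac a{\sigma^2}\|\widetilde\pi_\sigma-\widehat\pi_\sigma\|^2 .$$
Step 3 and the stopping rule are common to both chains. Sum this bound over the executed steps by the chain rule. By (3) and Assumption 1, the last term contributes at most $ae^B\varepsilon^2$ per step. ∎

### D.2 Proof of Theorem 3

Normalize so that $G=1$ and $f(0)=0$. Choose
$$\mathcal L=C_0\log\frac{n\Gamma R}{\gamma\beta\varepsilon},\qquad\lambda=\frac{4\mathcal L}\gamma,\qquad\sigma=\frac1{\lambda\sqrt n},\qquad\rho=\frac R\sigma,$$
$$T=\frac{4\cdot10^5\,\Gamma\rho^4}\beta,\qquad N=\Big\lceil\frac{1024\,T^2\rho^4}{\beta^2}\Big\rceil,\qquad a=\frac TN .$$
For $k\ge1$, let $V_k=\lambda(f-\ell_k)_+$ with $\ell_k=2R-3Rk/N$. For large $C_0$, we have $e^{\mathcal L}\ge360N/(\beta\delta)$. Also $3R/N\le\gamma/4$, and the hypotheses of Lemma 4 hold.

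Each term in (4) is at most $\beta^2/16$. By Pinsker's inequality, we may analyze the ideal chain at a cost of $\beta/4$ in probability.

Each $V_k$ is $1/(\sigma\sqrt n)$-Lipschitz. Jensen's inequality and Gaussian concentration give $\mathbb Ee^{-\|g\|/\sqrt n}\ge e^{-1}$ and $\mathbb Ee^{\|g\|/\sqrt n}\le5$. Hence
$$e^{-1}e^{-V_k(x)}\le\mathbb Ee^{-V_k(x+\sigma g)}\le5e^{-V_k(x)}.\tag{8}$$

The same bounds give an implementation of step 3. Propose $w=y_k+\sqrt a\,\sigma\xi$, where $\xi$ has density proportional to $e^{\|\xi\|/\sqrt n}\varphi_1(\xi)$. Accept with probability $e^{V_k(y_k)-V_k(w)-\|\xi\|/\sqrt n}$. The acceptance rate is at least $1/(5e)$.

**Feasibility.** Let $m(w)=\mathbb E[\|X-w\|\mid Y=w]$ and
$$E_k=\{V_k>\mathcal L\}\cup\{m>\gamma/4\}\cup\{\|\widetilde\pi_\sigma-\widehat\pi_\sigma\|>\gamma/4\}.$$
By Jensen's inequality, $\int e^{\lambda m}dP_\sigma\le5$. Markov's inequality then gives $\int_{E_k}e^{-V_k}dP_\sigma\le6e^{-\mathcal L}+\varepsilon^2$. By (3),
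$$\mathbb P(w_\tau\in E_\tau)\le(N+1)e^B(6e^{-\mathcal L}+\varepsilon^2)\le\beta/2 .$$
Outside this event, $w_\tau$ is within $\gamma/4$ of both $\mathcal X$ and $\widehat\pi_\sigma(w_\tau)$. So $\|\widehat x-w_\tau\|\le\gamma/2$, which proves (a). If $\tau\ge1$, we also obtain
$$f(\widehat x)\le\ell_\tau+3\gamma/4 .\tag{9}$$

It remains to show that the budget is not exhausted too early. We first bound the spectral gap.

**Lemma 5.** *Under Assumption 3, $T_k$ has norm at most $1-\theta$ on the mean-zero functions in $L^2(\nu_k)$, where $\theta=a\sigma^2/(500\Gamma R^2)$.*

*Proof.* Write $V=V_k$, and let $\nu^x$ have density proportional to $e^{-V(w)}\varphi_\sigma(w-x)$. For bounded smooth $\phi$, choose a constant $t$ so that $(\phi-t)e^{-V/2}$ has mean zero under $\mathcal N(x,\sigma^2I)$. The Gaussian Poincaré inequality and $\sigma\|\nabla V\|\le1$ give, in $L^2$ of this Gaussian,
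$$\|(\phi-t)e^{-V/2}\|\le\sigma\|e^{-V/2}\nabla\phi\|+\tfrac12\|(\phi-t)e^{-V/2}\|.$$
Thus $\nu^x$ has Poincaré constant at most $4\sigma^2$. The function $\psi(x)=\int\phi\,d\nu^x$ has gradient $\operatorname{Cov}_{\nu^x}(\phi,w)/\sigma^2$. By Cauchy–Schwarz, $\|\nabla\psi(x)\|^2\le16\int\|\nabla\phi\|^2d\nu^x$.

The law $\nu_k$ is a mixture of the $\nu^x$, with mixing law proportional to $\mathbb Ee^{-V(x+\sigma g)}\mu(dx)$. By (8) and Assumption 3, the mixing law has Poincaré constant at most $5e\Gamma R^2\le14\Gamma R^2$. The law of total variance bounds the Poincaré constant of $\nu_k$ by $4\sigma^2+224\Gamma R^2\le228\Gamma R^2$.

In the joint law from D.1, put $\mathcal K\phi(w)=\mathbb E[\phi(y)\mid w]$, so that $T_k=\mathcal K\mathcal K^*$. For bounded $\phi$, we have $\nabla\mathcal K\phi=\operatorname{Cov}(\phi(y),y\mid w)/(a\sigma^2)$. By (1), $\operatorname{Cov}(y\mid w)\preceq(a\sigma^2+a^2R^2)I\preceq2a\sigma^2I$. Therefore
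$$\operatorname{Var}(\mathcal K\phi)\le\frac{456\,\Gamma R^2}{a\sigma^2}\,\mathbb E\operatorname{Var}(\phi\mid w)=\frac{456\,\Gamma R^2}{a\sigma^2}\big(\operatorname{Var}\phi-\operatorname{Var}(\mathcal K\phi)\big).$$
Rearranging gives $\|\mathcal K\|^2\le1-\theta$ on mean-zero functions. ∎

**Tracking the laws $\nu_k$.** Let $\kappa=3\lambda R/N$, so that $0\le V_k-V_{k-1}\le\kappa$ for $k\ge2$. Since $1\le\lambda R\le\rho$, our parameters give
$$\frac{7N\kappa^2}\theta\le\frac{31500\,\Gamma\rho^4}T\le\frac\beta{4e},\qquad\kappa\le\theta\le1 .\tag{10}$$

Let $\chi_k^2$ be the $\chi^2$-divergence of the law of $w_k$ from $\nu_k$. Since $\ell_1\ge7R/4$ and $|f|\le R$ on $\mathcal X$,
$$\chi_1^2\le\chi^2(P_\sigma\|\nu_1)\le\mathbb Ee^{V_1(w_0)}-1\le5e^{-3\lambda R/4}\le\kappa^2 .$$
For $k\ge2$, the ratio $d\nu_{k-1}/d\nu_k$ lies in $[e^{-\kappa},e^\kappa]$. The triangle inequality and Lemma 5 give
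$$\chi_k\le(1-\theta)\big(e^{\kappa/2}\chi_{k-1}+e^\kappa-1\big)\le(1-\theta/3)\chi_{k-1}+2\kappa .$$
Hence $\chi_k\le6\kappa/\theta$ for all $k\ge1$.

**Work needed to reach the quantile.** Let $k^\star$ be the last index with $\ell_{k^\star}\ge f_\delta$. Then $k^\star\ge1$ and $\ell_{k^\star}\le f_\delta+\gamma/4$. By (8), $Z_{k^\star}\ge\delta/e$.

Set $D=W_{k^\star}+\log Z_{k^\star}$. With $\Delta_k=V_k-V_{k-1}$,
$$\mathbb ED=\sum_{k=1}^{k^\star}\Big(\mathbb E\Delta_k(w_{k-1})+\log\int e^{-\Delta_k}d\nu_{k-1}\Big).$$
The first term is at most $\mathbb EV_1(w_0)\le\kappa^2$. For $k\ge2$, we have $\log\int e^{-\Delta_k}d\nu_{k-1}\le-\int\Delta_k\,d\nu_{k-1}+\kappa^2/2$. So the $k$th term is at most $\kappa\chi_{k-1}+\kappa^2/2\le7\kappa^2/\theta$. By (10), $\mathbb ED\le\beta/(4e)$.

Identity (7) gives $\mathbb Ee^{-D}=1$. The variable $D+e^{-D}-1$ is therefore nonnegative with mean $\mathbb ED$, and it exceeds $1/e$ when $D>1$. Hence $\mathbb P(D>1)\le\beta/4$.

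When $D\le1$, we have $W_{k^\star}\le\log(1/\delta)+2=B$, so $\tau\ge k^\star$. Then (9) proves (b). The failure probabilities sum to at most $\beta$. ∎

### D.3 Proof of Theorem 4

The open set $H=\{f<f_\delta\}$ has $\mu(H)\le\delta\le\varepsilon^2/8$. The function $t\mapsto t(n+\log(1/t))$ is increasing on $(0,1]$. By Lemma 7, the exact denoisers of $\mu$ therefore satisfy Assumption 1 for $\mu'=\mu(\cdot\mid H^c)$.

The support of $\mu'$ lies in $\{f\ge f_\delta\}$. Reliability for $\mu'$ gives $f(\widehat x)\ge f_\delta-G\gamma$ with probability at least $3/4$. Replacing its samples by samples from $\mu$ costs at most $1/4$. ∎

## Appendix E. Auxiliaries

We use the following published facts.

**F1** [14]. Under a log-concave probability law, every closed halfspace containing the mean has mass at least $1/e$.

**F2** [14]. A centered real log-concave variable $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$.

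**F3** [14, Theorem 2.2]. For all $n$ and $A\ge1$, there are an explicit radius $r$ and an integer $m_0$, with $1/r,m_0\le\mathrm{poly}(n,A)$, such that the following holds. For every log-concave density with covariance between $I/A$ and $AI$, the lazy Metropolis ball walk of radius $r$ is within $1/4$ of its target in total variation after $m_0$ steps from any $A$-warm start.

**F4** [15]. Let $0<s<1/2$. Suppose a lazy reversible chain with stationary law $\nu$ has stationary flow $F(E,E^c)\ge\Phi\,\nu(E)$ whenever $s\le\nu(E)\le1/2$. From an $A$-warm start, its total variation error after $m$ steps is at most $As+A(1-\Phi^2/2)^m$.

**F5** [16]. Given an ellipsoid and a halfspace whose boundary passes through its center, one can compute an ellipsoid containing their intersection whose volume is smaller by a factor at least $e^{1/(2n+2)}$.

**Lemma 6 (Nearly log-concave targets).** *Let $\nu$ have covariance between $I/2$ and $2I$, and density within a factor $\Lambda$ of a log-concave probability density $\nu^\circ$. For $\zeta_1\in(0,1)$, there are $r$ and $m=\mathrm{poly}(n,\Lambda,1/\zeta_1)$, depending only on these parameters, with the following property. From any $3$-warm start, the lazy Metropolis ball walk of radius $r$ for $\nu$ is within $\zeta_1$ of $\nu$ after $m$ steps.*

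*Proof.* The covariance of $\nu^\circ$ lies between $I/(2\Lambda)$ and $2\Lambda I$. Let $s=\zeta_1/6$, and apply F3 to $\nu^\circ$ with $A=\Lambda/s$.

Suppose $s\le\nu(E)\le1/2$. Let $E'$ be whichever of $E,E^c$ has $\nu^\circ(E')\le1/2$. Then $\nu^\circ(E')\ge\nu(E)/\Lambda$, so $\nu^\circ(\cdot\mid E')$ is $A$-warm. From this start, the walk for $\nu^\circ$ leaves $E'$ within $m_0$ steps with probability at least $1/4$. By a union bound, that probability is at most $m_0F^\circ(E,E^c)/\nu^\circ(E')$, where $F^\circ$ is its stationary flow.

The Metropolis flow is an integral of the smaller of the two endpoint densities, so $F\ge F^\circ/\Lambda$. Hence $F(E,E^c)\ge\nu(E)/(4m_0\Lambda^2)$, and F4 completes the proof. ∎

**Lemma 7 (Deleting a rare event).** *Let $t=\mu(H)\le1/2$ and $\mu'=\mu(\cdot\mid H^c)$, and denote the corresponding noisy law and exact denoiser by $P'_\sigma$ and $\widehat\pi'_\sigma$. For all $\sigma>0$,*
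$$\mathbb E_{P'_\sigma}\|\widehat\pi_\sigma-\widehat\pi'_\sigma\|^2\le8t\big(n+\log(1/t)\big)\sigma^2 .$$
*Under Assumption 2, the right side can be replaced by $2\Lambda t\sigma^2$.*

*Proof.* The case $t=0$ is trivial. Let $r(y)=\mathbb P(X\in H\mid Y=y)$. Then
$$dP'_\sigma=\frac{1-r}{1-t}\,dP_\sigma,\qquad\widehat\pi_\sigma(y)-\widehat\pi'_\sigma(y)=\frac{\operatorname{Cov}(\mathbf 1_H(X),X\mid Y=y)}{1-r(y)} .$$
By Cauchy–Schwarz, the squared norm of this covariance is at most $r(1-r)\|\operatorname{Cov}(X\mid Y)\|_{\mathrm{op}}$. The quantity to be bounded is therefore at most
$$2\,\mathbb E\big[r(Y)\,\|\operatorname{Cov}(X\mid Y)\|_{\mathrm{op}}\big],\qquad\text{where }\mathbb Er(Y)=t .$$

Under Assumption 2, the posterior is within a factor $\Lambda$ of a $\sigma^{-2}$-strongly log-concave law. The Brascamp–Lieb inequality [25] bounds the covariance of that law by $\sigma^2I$. So $\operatorname{Cov}(X\mid Y)\preceq\Lambda\sigma^2I$, which proves the second claim.

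In general, $\|\operatorname{Cov}(X\mid Y)\|_{\mathrm{op}}\le\sigma^2\mathbb E[\|g\|^2\mid Y]$. Jensen's inequality under the probability measure with density $r(Y)/t$ gives
$$\exp\Big(\frac{\mathbb E[r(Y)\|g\|^2]}{4t}\Big)\le\frac{\mathbb E[r(Y)e^{\|g\|^2/4}]}t\le\frac{2^{n/2}}t .$$
Taking logarithms proves the first claim. ∎
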